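\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand\N{\mathbb{N}}
\newcommand\I{\mathcal{I}}
\newcommand\Se{\mathcal{S}}
\newcommand\C{\mathcal{C}}
\newcommand\X{\mathcal{X}}
\newcommand\A{\mathcal{A}}
\newcommand\one{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Exact Product-Form Conditions for Pass-and-Swap Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pass-and-swap (P\&S) queues, introduced by Comte and Dorsman, rearrange their customers at each service completion and still have the product-form stationary distribution of order-independent (OI) queues. This result has two hypotheses: the rearrangement follows an undirected graph on the classes, and the overall service rate does not depend on the order of the customers. We replace each hypothesis with a necessary and sufficient condition. Our setting is a Markovian multi-class queue in which customers arrive at the tail, leave one at a time, and are served at rates that do not depend on the customers behind them. First, we prove that an arbitrary rearrangement mechanism, possibly random and state-dependent, gives the product form for every OI rate function if and only if it satisfies explicit linear identities, which we call the exchange condition. Second, we consider mechanisms that satisfy this condition and do not look ahead in the queue, such as the original one. For these, order independence can be dropped: a given rate function yields the product form if and only if the overall rate is unchanged by every rearrangement that can occur, the departing customer being counted last. We then classify the deterministic mechanisms that satisfy the exchange condition, show that their mixtures do not exhaust the random ones, and analyze multi-server P\&S queues whose speeds depend on both the server and the class. \\[.1cm]
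\textbf{Keywords:} Pass-and-swap queue, order-independent queue, product-form stationary distribution, quasi-reversibility, order-dependent service rates.
\end{abstract}

\section{Introduction}

Product-form distributions are one of the main tools for the exact analysis of multi-class queues. They appear in the classical networks of \cite{bcmp,kelly} and in more recent models with compatibilities between customers and servers \cite{BC17,GR20,G16,VAW12}. Most results in this area give sufficient conditions: a family of dynamics is specified, and a formula is checked against its balance equations. Such a proof does not tell which hypotheses are needed. This paper answers that question for pass-and-swap queues.

\paragraph{Order-independent queues and pass-and-swap queues}

In an order-independent (OI) queue \cite{BKK95}, the service rate of a customer does not depend on those behind it, and the overall rate $\mu$ does not depend on the order of the customers. With per-class arrival rates $\lambda_i$, the stationary probability of the sequence of classes $(c_1,\ldots,c_n)$ is proportional to
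\begin{equation}\label{eq:pf}
\prod_{p=1}^n \frac{\lambda_{c_p}}{\mu(c_1,\ldots,c_p)}.
\end{equation}
Comte and Dorsman \cite{CD21} added an undirected \emph{swapping graph} on the classes. A customer whose service ends travels toward the tail and displaces the first customer of an adjacent class. The displaced customer does the same, and whoever reaches the tail departs. Their main result \cite[Theorem~2]{CD21} is that this pass-and-swap (P\&S) queue, when stable, is quasi-reversible and still obeys \eqref{eq:pf}. In the remark that follows it, they ask whether other mechanisms have the same property.

\paragraph{Related work}

The closest later work is that of Dorsman and Gardner \cite{DG24}. They let the swapping graph vary with a modulating Markov process, give sufficient conditions for closed networks, and show that a cap on the number of swaps can destroy the product form. Comte, Dorsman, and Gardner \cite{CDG26} relate P\&S queues to Whittle networks, and note that fully general necessary and sufficient conditions for a product form are still unknown. Comte and Moyal \cite{CM25} study admission control in quasi-reversible systems. In the token-based queue of \cite{ABDV22}, rates need not be order independent in the customers, but they must be so in the tokens. To our knowledge, none of these works characterizes the admissible mechanisms or the admissible rate functions.

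We also borrow from combinatorics. The P\&S mechanism is a form of Sch\"utzenberger's promotion, which factors into exchanges of adjacent entries. This factorization is due to Haiman and to Malvenuto and Reutenauer; see \cite{S09}. Ayyer, Klee, and Schilling \cite[Theorem~4.5]{AKS14} used it to obtain a product form for what amounts to a closed P\&S queue with distinct customers and additive rates.

\paragraph{Contributions}

We keep Poisson arrivals at the tail and rates that do not depend on the customers behind. We allow these rates to depend on the order of the customers ahead, and we allow a service completion to trigger any random rearrangement followed by one departure. By \emph{product form} we mean that \eqref{eq:pf} is a stationary measure for all arrival rates, which in this setting is equivalent to quasi-reversibility. We prove two theorems, each of which contains \cite[Theorem~2]{CD21}.

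Theorem~\ref{thm:mech} answers the question of \cite{CD21}. A mechanism gives the product form for every OI rate function if and only if it satisfies the \emph{exchange condition}. This condition forces each transition to be a single front-to-back sequence of passes and swaps, but the decisions may be random and may depend on the whole state.

Theorem~\ref{thm:rates} removes order independence. If the mechanism satisfies the exchange condition and does not look ahead, then a given rate function yields the product form if and only if the mechanism \emph{conserves} it. For a swapping graph, it is therefore enough that $\mu$ be invariant under the exchange of two consecutive customers whose classes are \emph{not} adjacent. This is also necessary when every customer has a positive service rate.

\paragraph{Structure of the paper}

Section~\ref{sec:model} sets up the model and recalls the result of \cite{CD21}. Section~\ref{sec:main} states the two theorems, and Section~\ref{sec:compl} draws their consequences. Section~\ref{sec:closed} treats closed and modulated models, and Section~\ref{sec:app} multi-server queues. Section~\ref{sec:ccl} lists open questions. The longer proofs are in the appendix.

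\section{Queues with a rearrangement mechanism}\label{sec:model}

\subsection{Definition}

The set of classes is $\I=\{1,\ldots,I\}$. Class-$i$ customers join the tail of the queue according to a Poisson process of rate $\lambda_i>0$, and these processes are independent.

\paragraph{State descriptors}

A \emph{state} is a finite sequence $c=(c_1,\ldots,c_n)\in\I^*$ that lists the classes from head to tail. The empty state is $\emptyset$. The \emph{macrostate} $|c|\in\N^I$ counts the customers of each class, and $\C_x$ is the set of states with macrostate $x$. We write $c_{1\ldots p}=(c_1,\ldots,c_p)$, $c^-=c_{1\ldots n-1}$, and $\lambda^{|c|}=\prod_{p=1}^n\lambda_{c_p}$. Commas denote concatenation. For $1\le p<n$, the state $s_pc$ is obtained by exchanging the entries of $c$ in positions $p$ and $p+1$.

\paragraph{Service rates}

A \emph{rate function} is a function $\mu$ on $\I^*$ such that $\mu(\emptyset)=0$ and, for each $c\ne\emptyset$,
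\[
\mu(c)>0 \qquad\text{and}\qquad \Delta\mu(c):=\mu(c)-\mu(c^-)\ge0 .
\]
In state $c$, the customer in position $p$ completes service at rate $\Delta\mu(c_{1\ldots p})$, so that the overall rate is $\mu(c)$. We call $\mu$ \emph{OI} if $\mu(c)$ depends only on $|c|$, and we then also write $\mu(|c|)$. This property is not assumed unless stated. The \emph{balance function} is
\[
\Phi(c)=\prod_{p=1}^n\frac1{\mu(c_{1\ldots p})},\qquad \Phi(\emptyset)=1 .
\]

\paragraph{Mechanisms}

A \emph{mechanism} $K$ specifies, for each $c\in\I^n$ and $p\in\{1,\ldots,n\}$, a probability distribution $K_p(c,\cdot)$ on $\C_{|c|}$. When the customer in position $p$ completes service in state $c$, the customers are put in the order $d$ with probability $K_p(c,d)$, and the last one departs. The new state is thus $d^-$. We set $K_p(c,d)=0$ if $|c|\neq|d|$, and we let
\[
R(c,d)=\sum_{p=1}^n\Delta\mu(c_{1\ldots p})\,K_p(c,d)
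\]
be the rate of this transition. Any rule that selects a departing customer and reorders the others on the basis of $(c,p)$ is a mechanism. A mechanism is \emph{deterministic} if each $K_p(c,\cdot)$ is a point mass, whose location we denote by $k_p(c)$.

\paragraph{Scanning rules}

A \emph{scanning rule} assigns a number $\theta(c)\in[0,1]$ to each state of length at least two. With $\delta_c$ the point mass at $c$, it defines on $\I^n$ the mechanism
\begin{equation}\label{eq:scan}
K_p=T_pT_{p+1}\cdots T_{n-1},\qquad
T_q(c,\cdot)=\bigl(1-\theta(c_{1\ldots q+1})\bigr)\delta_c+\theta(c_{1\ldots q+1})\,\delta_{s_qc},
\end{equation}
where an empty product is the identity. At step $q$, the moving customer is in position $q$. If $s_q$ is applied, it \emph{passes} the next customer. Otherwise it stays where it is and the next customer starts moving, which is a \emph{swap}. The rule is \emph{symmetric} if $\theta(u,i,j)=\theta(u,j,i)$ for all $u\in\I^*$ and $i,j\in\I$.

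\begin{example}[Swapping graph]
The P\&S mechanism with swapping graph $G$ is the symmetric scanning rule in which $\theta(u,i,j)=0$ if $i$ and $j$ are adjacent in $G$, and $\theta(u,i,j)=1$ otherwise. If $G$ has no edge, the customer that completes service is the one that departs.
\end{example}

\subsection{Stationary analysis}

The state is a Markov process on $\I^*$. It is irreducible, because departures lead to $\emptyset$ and arrivals lead from there to any state. It does not explode, because the number of departures is at most the initial queue length plus the number of arrivals. The queue is \emph{stable} if this process is positive recurrent. Following \cite[Section~3.2]{kelly}, a stable queue with stationary distribution $\pi$ is \emph{quasi-reversible} if
\begin{equation}\label{eq:qr}
\sum_{e}\pi(e)\,R(e,(c,i))=\lambda_i\,\pi(c),\qquad c\in\I^*,\ i\in\I .
\end{equation}
We say that $(\mu,K)$ \emph{has product form} if $\Phi(c)\lambda^{|c|}$ is a stationary measure, that is, solves the global balance equations, for every $\lambda\in(0,\infty)^I$. The next proposition is a standard partial-balance argument. It shows that nothing is lost by prescribing $\Phi$ in this definition.

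\begin{proposition}\label{prop:pf}
For a rate function $\mu$ and a mechanism $K$, the following are equivalent.
\begin{enumerate}
\item[(i)] The pair $(\mu,K)$ has product form.
\item[(ii)] There is a function $f$ with $f(\emptyset)=1$ such that $f(c)\lambda^{|c|}$ is a stationary measure for every $\lambda$ in some non-empty open set.
\item[(iii)] The queue is stable and quasi-reversible for some $\lambda$.
\item[(iv)] For each $d\ne\emptyset$,
\begin{equation}\label{eq:B}
\sum_{c}\Phi(c)\,R(c,d)=\Phi(d)\,\mu(d).
\end{equation}
\end{enumerate}
When they hold, the queue is stable if and only if $Z=\sum_c\Phi(c)\lambda^{|c|}$ is finite. It is then quasi-reversible, with stationary distribution $\Phi(c)\lambda^{|c|}/Z$.
\end{proposition}

\begin{proof}
Write a measure as $f(c)\lambda^{|c|}$. Its global balance equation in state $c$, divided by $\lambda^{|c|}$, is
\begin{equation}\label{eq:global}
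\Bigl[f(c)\mu(c)-f(c^-)\Bigr]+\sum_{i\in\I}\lambda_i\Bigl[f(c)-\sum_e f(e)R(e,(c,i))\Bigr]=0,
\end{equation}
where the first bracket is absent if $c=\emptyset$. Given $f(\emptyset)=1$, the first bracket vanishes for all $c$ if and only if $f=\Phi$. Since $\Phi(c)=\Phi(c,i)\mu(c,i)$, the other brackets then vanish if and only if (iv) holds. Hence (iv) implies (i), which implies (ii). Under (ii), all brackets vanish because \eqref{eq:global} is affine in $\lambda$, and (iv) follows. Under (iii), take $f(c)=\pi(c)/(\pi(\emptyset)\lambda^{|c|})$. The brackets in the sum vanish by \eqref{eq:qr}, so the first one does too, and (iv) follows again.

Now assume (iv). An irreducible non-explosive process with a positive stationary measure is positive recurrent if and only if this measure is finite. This gives the stability condition, and \eqref{eq:B} gives \eqref{eq:qr}. Finally, $\mu(c)\ge\min_i\mu(i)$ for $c\neq\emptyset$, so $Z$ is finite when $\sum_i\lambda_i<\min_i\mu(i)$. This proves (iii).
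\end{proof}

In this language, the known result reads as follows. We will not use it in our proofs.

\begin{theorem}[{\cite[Theorem~2]{CD21}}]\label{thm:cd}
If $\mu$ is OI and $K$ is the mechanism of a swapping graph, then $(\mu,K)$ has product form.
\end{theorem}

\section{Exact conditions for the product form}\label{sec:main}

\subsection{Definition}

We need two properties of a mechanism and one property of a pair $(\mu,K)$.

\paragraph{Exchange condition}

A mechanism satisfies the \emph{exchange condition} if, for all $n\ge1$ and $c\in\I^n$,
\begin{align}
K_n(c,\cdot)&=\delta_c, \label{eq:E1}\\
K_p(c,\cdot)+K_p(s_pc,\cdot)&=K_{p+1}(c,\cdot)+K_{p+1}(s_pc,\cdot),\qquad 1\le p<n. \label{eq:E2}
\end{align}
By \eqref{eq:E1}, a completion at the tail disturbs nobody else. To read \eqref{eq:E2}, put the customers in positions $p$ and $p+1$ in a uniformly random order. The outcome must then have the same distribution whether the completion occurs in position $p$ or in position $p+1$.

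\paragraph{Online mechanisms}

A mechanism is \emph{online} if, for all $c\in\I^n$ and $1\le p\le m\le n$, the first $m-1$ entries of the outcome have the same distribution under $K_p(c,\cdot)$ as under $K_p(c_{1\ldots m},\cdot)$. In other words, the first $m-1$ positions are filled without looking beyond position $m$. An online mechanism may remember where the completion occurred and what it has done since.

\paragraph{Conservation}

A mechanism $K$ \emph{conserves} a rate function $\mu$ if, for all $n\geq1$, $c,d\in\I^n$, and $1\le p\le n$,
\begin{equation}\label{eq:C}
\Delta\mu(c_{1\ldots p})\,K_p(c,d)>0\quad\Longrightarrow\quad\mu(d)=\mu(c).
\end{equation}
Recall that $d$ still contains the departing customer, in the last position. An OI rate function is conserved by every mechanism.

\begin{example}[Scanning rules]\label{ex:scan}
Every scanning rule is online. Indeed, the steps $q<m$ in \eqref{eq:scan} involve only the first $m$ positions, and the steps $q\ge m$ do not alter the first $m-1$. A symmetric rule also satisfies the exchange condition. Equation \eqref{eq:E1} holds by definition, and symmetry gives $T_p(c,\cdot)+T_p(s_pc,\cdot)=\delta_c+\delta_{s_pc}$. Multiplying on the right by $K_{p+1}$ yields \eqref{eq:E2}.
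\end{example}

\begin{example}[Two customers]
For a scanning rule and $d=(i,j)$, equation \eqref{eq:B} reduces to
\[
\frac{\theta(i,j)}{\mu(i,j)}=\frac{\theta(j,i)}{\mu(j,i)} .
\]
If $\mu$ is OI, this forces $\theta(i,j)=\theta(j,i)$. If the rule is symmetric, it forces $\mu(i,j)=\mu(j,i)$, but only when the two customers can pass each other. The theorems below extend both observations to all states.
\end{example}

\subsection{Stationary analysis}

Our first theorem identifies all mechanisms that can replace the swapping graph in Theorem~\ref{thm:cd}. Let $\X_n$ be the set of non-zero macrostates with at most $n$ customers.

\begin{theorem}\label{thm:mech}
Let $K$ be any mechanism. The pair $(\mu,K)$ has product form for every OI rate function $\mu$ if and only if $K$ satisfies the exchange condition.

Moreover, suppose that the exchange condition fails in a state of length $n$. Then the vectors $(\mu(x))_{x\in\X_n}$ of the OI rate functions for which $(\mu,K)$ has product form lie in a set of Lebesgue measure zero.
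\end{theorem}

Our second theorem identifies all rate functions that can replace the OI ones. It applies to each rate function individually and allows customers with a zero service rate.

\begin{theorem}\label{thm:rates}
Let $K$ be an online mechanism that satisfies the exchange condition, for instance a symmetric scanning rule or the mechanism of a swapping graph. Let $\mu$ be any rate function. Then $(\mu,K)$ has product form if and only if $K$ conserves $\mu$.
\end{theorem}

Whenever the product form holds, Proposition~\ref{prop:pf} supplies the stability condition, the stationary distribution, and quasi-reversibility.

\begin{proof}[Sketch of proof]
The complete proofs are in Appendix~\ref{app:main}. For OI rates, the difference between the two sides of \eqref{eq:B} is a polynomial in the variables $1/\mu(x)$. Its coefficients vanish exactly when \eqref{eq:E1} and \eqref{eq:E2} hold, which gives Theorem~\ref{thm:mech}.

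Theorem~\ref{thm:rates} is proved by induction on the queue length $n$. We use the exchange condition to trace each outcome back along a random path of adjacent exchanges. Conservation in shorter states makes the flows along this path telescope. Equation \eqref{eq:B} then says that $1/\mu$ is harmonic for a circulation on $\I^n$, and this happens if and only if $\mu$ is constant along the arcs of the circulation.
\end{proof}

\begin{remark}
The online assumption cannot be removed from Theorem~\ref{thm:rates}. Consider the mechanism that always passes in states of length three and always swaps in other states. It satisfies the exchange condition, and it conserves any $\mu$ that equals a constant $\kappa$ on $\I^3$. For $d=(i,j,l)$, however, the two sides of \eqref{eq:B} differ by $(1/\mu(l,i)-1/\mu(i,l))/\kappa$, which need not vanish.
\end{remark}

\section{Complementary results}\label{sec:compl}

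\subsection{Structure of the mechanisms}

The exchange condition can be solved from $p=n$ down to $p=1$. Given $K_{p+1}$ and a pair $c\neq s_pc$, split the right-hand side of \eqref{eq:E2} in any way into two probability distributions. If $c=s_pc$, set $K_p(c,\cdot)=K_{p+1}(c,\cdot)$. This procedure generates every solution. The next result shows that all solutions consist of passes and swaps.

\begin{proposition}\label{prop:det}
\begin{enumerate}
\item[(i)] Under the exchange condition, if $K_p(c,d)>0$, then $d$ is obtained from $c$ by applying some of the exchanges $s_p,s_{p+1},\ldots,s_{n-1}$, in this order.
\item[(ii)] A deterministic mechanism satisfies the exchange condition if and only if, on each $\I^n$,
\[
k_p=\tau_{n-1}\circ\cdots\circ\tau_p,\qquad 1\le p\le n,
\]
where each $\tau_q$ is an involution such that $\tau_q(c)\in\{c,s_qc\}$ for all $c$. These involutions are unique.
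\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:E2}, $K_p(c,d)>0$ implies $K_{p+1}(c,d)>0$ or $K_{p+1}(s_pc,d)>0$. Iterating and using \eqref{eq:E1} gives (i).

For a deterministic mechanism, \eqref{eq:E1} says that $k_n$ is the identity. Equation \eqref{eq:E2} says that the multisets $\{k_p(c),k_p(s_pc)\}$ and $\{k_{p+1}(c),k_{p+1}(s_pc)\}$ coincide. This holds if and only if $k_p=k_{p+1}\circ\tau_p$, where $\tau_p$ either fixes or exchanges the elements of each pair $\{c,s_pc\}$. Each $k_p$ is then a bijection, so $\tau_p=k_{p+1}^{-1}\circ k_p$ is unique.
\end{proof}

On the orderings of $n\ge2$ customers of distinct classes, there are thus exactly $2^{(n-1)n!/2}$ deterministic solutions. At most $2^{n(n-1)/2}$ of them come from a swapping graph. One might expect every random solution to be a mixture of deterministic ones, but this fails with three customers.

\begin{example}[A solution that is not a mixture]
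On the orderings of classes $1,2,3$, let $K_3$ be the identity and let $K_2(c,\cdot)=\frac12(\delta_c+\delta_{s_2c})$. For $i<j$, with $l$ the remaining class, let
\[
K_1((i,j,l),\cdot)=\tfrac12\bigl(\delta_{(i,j,l)}+\delta_{(j,i,l)}\bigr),\qquad
K_1((j,i,l),\cdot)=\tfrac12\bigl(\delta_{(i,l,j)}+\delta_{(j,l,i)}\bigr).
\]
On all other states, let every $K_p$ be the identity. The two distributions above add up to $K_2((i,j,l),\cdot)+K_2((j,i,l),\cdot)$, which is \eqref{eq:E2} for $p=1$. The rest of the exchange condition is immediate.

Suppose that $K$ is a mixture of deterministic solutions. One of them then produces, on these six states, only outcomes that have a positive probability under $K$. For $i<j$, exactly one of $k_1(i,j,l)$ and $k_1(j,i,l)$ therefore ends with $l$. By \eqref{eq:E2}, the involution $k_2=\tau_2$ fixes exactly one of $(i,j,l)$ and $(j,i,l)$. But whether $\tau_2$ fixes one of the six states depends only on its first entry. We obtain a proper two-coloring of the triangle on $\{1,2,3\}$, which is impossible. This is the classical obstruction known as Specker's triangle.
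\end{example}

\subsection{Order-dependent rates under a swapping graph}

We now specialize Theorem~\ref{thm:rates} to the original P\&S mechanism.

\begin{corollary}\label{cor:graph}
Let $K$ be the mechanism of a swapping graph $G$, and let $\mu$ be a rate function. The pair $(\mu,K)$ has product form if
\begin{equation}\label{eq:trace}
\mu(u,i,j,v)=\mu(u,j,i,v)\quad\text{for all $u,v\in\I^*$ and all $i,j$ not adjacent in $G$.}
\end{equation}
If $\Delta\mu(c)>0$ for every $c\neq\emptyset$, this condition is also necessary.
\end{corollary}

\begin{proof}
Here $\tau_q$ applies $s_q$ exactly when $c_q$ and $c_{q+1}$ are not adjacent. Thus \eqref{eq:trace} says that $\mu\circ\tau_q=\mu$ for all $q$, and this implies conservation. Conversely, if all rates are positive, conservation gives $\mu\circ k_p=\mu$ for all $p$. Then $\mu=\mu\circ k_{p+1}\circ\tau_p=\mu\circ\tau_p$.
\end{proof}

Condition \eqref{eq:trace} says that $\mu$ is a function on the partially commutative monoid of Cartier and Foata \cite{CF69} in which non-adjacent classes commute. The same equivalence of states underlies the placement orders of the closed queues in \cite[Section~5]{CD21}, where the rates are OI.

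If $G$ has no edge, \eqref{eq:trace} is order independence, and each edge between distinct classes weakens it. With an edge between $i\ne j$, it relates no two of the $2^n$ states in $\{i,j\}^n$, whereas an OI rate function takes at most $n+1$ values on them. When some rates vanish, conservation can be weaker still, even without swaps.

\begin{example}[No swaps and no order independence]
Take three classes and a graph without edges. Let $\mu=2$ on the three cyclic rotations of $(1,2,3)$ and on all states of length at least four, and let $\mu=1$ on the other non-empty states. Only states of length three can violate \eqref{eq:C}. In those, the second customer has rate zero, a completion at the head rotates the state, and a completion at the tail fixes it. Hence $\mu$ is conserved and the product form holds, although $\mu(1,2,3)\ne\mu(2,1,3)$.
\end{example}

\subsection{Asymmetric rules}

For scanning rules, the set of exceptional rate functions in Theorem~\ref{thm:mech} is empty. This follows from a sharper statement.

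\begin{theorem}\label{thm:three}
Consider a scanning rule and a rate function. Any two of the following properties imply the third: the rule is symmetric; the rule conserves the rate function; the pair has product form.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:asym}.
\end{proof}

In particular, an asymmetric scanning rule, such as the one given by a non-symmetric swapping relation, gives the product form for no OI rate function. The product form alone implies neither of the other two properties, because order dependence can compensate for asymmetry.

\begin{proposition}\label{prop:asym}
Consider a scanning rule with $0<\theta<1$ everywhere, symmetric or not. There exist rate functions for which the product form holds. All of them are obtained recursively in the queue length: given the values of $\mu$ on shorter states, its restriction to each $\C_x$ is determined up to a positive factor, which is subject only to the constraint $\Delta\mu\ge0$.
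\end{proposition}

\begin{proof}
See Appendix~\ref{app:asym}.
\end{proof}

\section{Closed and modulated models}\label{sec:closed}

The usual consequences of quasi-reversibility \cite[Chapter~3]{kelly} extend to all product-form pairs found above. We record two of them, which connect our results with \cite[Section~5]{CD21} and \cite{DG24}. The arguments are standard.

\begin{corollary}
Consider a closed cycle of $N\ge1$ queues, in which a departing customer keeps its class and joins the tail of the next queue. Suppose that the rate function $\mu_r$ and the mechanism of each queue $r$ have product form, with balance function $\Phi_r$. Then no network state $(c^1;\ldots;c^N)$ is transient, and the stationary distribution on each communicating class is proportional to $w=\prod_r\Phi_r(c^r)$.
\end{corollary}

\begin{proof}
For $N=1$, the balance equations of $w$ are \eqref{eq:B}. Let $N\ge2$, and suppose that $c^r$ ends with class $i$. Apply \eqref{eq:B} to the preceding queue with $d=(c^{r-1},i)$. It shows that the flow into the network state due to an arrival at queue $r$ is $\Phi_r((c^r)^-)\prod_{r'\neq r}\Phi_{r'}(c^{r'})=w\,\mu_r(c^r)$. Summing over the non-empty queues gives the balance equation. A finite Markov process with a positive stationary measure has no transient state.
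\end{proof}

\begin{corollary}
Consider an open queue with rate function $\mu$ that uses the mechanism $K^b$ while its environment is in state $b$. Suppose that the environment is an autonomous, irreducible, finite Markov process with stationary distribution $\rho$. Then $\rho(b)\Phi(c)\lambda^{|c|}$ is a stationary measure for every $\lambda$ if and only if each pair $(\mu,K^b)$ has product form.
\end{corollary}

\begin{proof}
In the balance equation of $(c,b)$, the terms due to the environment cancel. What remains is $\rho(b)$ times the balance equation of $c$ under $K^b$.
\end{proof}

For OI rates and swapping graphs, the sufficiency part is the kind of modulation studied in \cite{DG24}.

\section{Application to multi-server queues with class-dependent speeds}\label{sec:app}

Consider the multi-server queue of \cite{BC17,G16}. There are finitely many servers, class $i$ is compatible with a non-empty set $\Se_i$ of them, and each server works on the first compatible customer in the queue. In the OI model, the speed of a server is the same for all classes. We instead let server $s$ work on class $i$ at an arbitrary speed $\mu_{s,i}>0$. With $\Se(u)=\bigcup_p\Se_{u_p}$, this defines the rate function
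\[
\Delta\mu(u,i)=\sum_{s\in\Se_i\setminus\Se(u)}\mu_{s,i}.
\]
Exchanging two consecutive customers affects only the servers that are compatible with both and with nobody ahead. Hence, for all $u,v\in\I^*$,
\begin{equation}\label{eq:gamma}
\mu(u,i,j,v)-\mu(u,j,i,v)=\gamma(u,i,j):=\sum_{s\in(\Se_i\cap\Se_j)\setminus\Se(u)}(\mu_{s,i}-\mu_{s,j}).
\end{equation}
Let $\A$ be the set of non-empty states in which every customer has a positive rate. This set is finite. For $a\in\A$, let $\Lambda(a)=\sum_{j:\,\Se_j\subseteq\Se(a)}\lambda_j$.

\begin{proposition}
Under a symmetric scanning rule $\theta$, this queue has product form if and only if $\theta(u,i,j)=0$ whenever $\gamma(u,i,j)\ne0$. In that case, it is stable if and only if $\Lambda(a)<\mu(a)$ for each $a\in\A$, and then
\begin{equation}\label{eq:Z}
Z=1+\sum_{(a_1,\ldots,a_m)\in\A}\ \prod_{q=1}^m\frac{\lambda_{a_q}}{\mu(a_{1\ldots q})-\Lambda(a_{1\ldots q})}.
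\end{equation}
\end{proposition}

\begin{proof}
If the condition on $\theta$ holds, \eqref{eq:gamma} shows that each pass preserves $\mu$, so $\mu$ is conserved. Suppose instead that $\gamma(u,i,j)\ne0$ and $\theta(u,i,j)>0$. Then $\Se_i\setminus\Se(u)$ is non-empty, so $\Delta\mu(u,i)>0$. A completion of this class-$i$ customer can turn $(u,i,j)$ into $(u,j,i)$, which violates \eqref{eq:C}. Theorem~\ref{thm:rates} gives the first claim.

To compute $Z$, we sum out the waiting customers, as in \cite{GR20,VAW12}. Each non-empty state can be written uniquely as $(a_1,v^1,\ldots,a_m,v^m)$, where $a\in\A$ and $v^q$ is any sequence of classes $j$ with $\Se_j\subseteq\Se(a_{1\ldots q})$. Every prefix that ends in the block $(a_q,v^q)$ has overall rate $\mu(a_{1\ldots q})$. Summing over $v^q$, this block contributes the factor
\[
\frac{\lambda_{a_q}}{\mu(a_{1\ldots q})}\sum_{r\ge0}\left(\frac{\Lambda(a_{1\ldots q})}{\mu(a_{1\ldots q})}\right)^r .
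\]
The stability condition and \eqref{eq:Z} now follow from Proposition~\ref{prop:pf}.
\end{proof}

\begin{example}
Take two servers and three classes, with $\Se_1=\{1\}$, $\Se_2=\{2\}$, and $\Se_3=\{1,2\}$. Suppose that $\mu_{1,3}\ne\mu_{1,1}$ and $\mu_{2,3}\ne\mu_{2,2}$, so that the rate function is not OI. A swapping graph gives the product form if and only if it contains the edges $\{1,3\}$ and $\{2,3\}$. In particular, the product form fails without swaps. With these two edges, the queue is stable if and only if
\[
\lambda_1<\mu_{1,1},\qquad\lambda_2<\mu_{2,2},\qquad
\lambda_1+\lambda_2+\lambda_3<\min(\mu_{1,1},\mu_{1,3})+\min(\mu_{2,2},\mu_{2,3}).
\]
\end{example}

\section{Conclusion}\label{sec:ccl}

The exchange condition describes the mechanisms that give the product form for all OI rate functions. For the online ones among them, conservation describes the rate functions that give it. Swaps can thus create a product form in a queue that has none without them.

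Three questions remain. Our conditions concern the ordered state, and we do not know whether a mechanism that violates the exchange condition can preserve the distribution of the macrostate for all OI rates and all arrival rates. Theorem~\ref{thm:mech} does not classify the mechanisms that work for a lower-dimensional family of OI rate functions, such as those of multi-server queues. Finally, it would be useful to have a counterpart of Theorem~\ref{thm:rates} for mechanisms that look ahead.

\begin{thebibliography}{99}

\bibitem{ABDV22}
U.~Ayesta, T.~Bodas, J.L. Dorsman, and I.M. Verloop.
A token-based central queue with order-independent service rates.
\emph{Operations Research}, 70(1):545--561, 2022.

\bibitem{AKS14}
A.~Ayyer, S.~Klee, and A.~Schilling.
Combinatorial Markov chains on linear extensions.
\emph{Journal of Algebraic Combinatorics}, 39(4):853--881, 2014.

\bibitem{bcmp}
F.~Baskett, K.M. Chandy, R.R. Muntz, and F.G. Palacios.
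Open, closed, and mixed networks of queues with different classes of customers.
\emph{Journal of the ACM}, 22(2):248--260, 1975.

\bibitem{BKK95}
S.A. Berezner, C.F. Kriel, and A.E. Krzesinski.
Quasi-reversible multiclass queues with order independent departure rates.
\emph{Queueing Systems}, 19(4):345--359, 1995.

\bibitem{BC17}
T.~Bonald and C.~Comte.
Balanced fair resource sharing in computer clusters.
\emph{Performance Evaluation}, 116:70--83, 2017.

\bibitem{CF69}
P.~Cartier and D.~Foata.
\emph{Probl\`emes combinatoires de commutation et r\'earrangements}.
Lecture Notes in Mathematics 85. Springer, 1969.

\bibitem{CD21}
C.~Comte and J.-P. Dorsman.
Pass-and-swap queues.
\emph{Queueing Systems}, 98(3-4):275--331, 2021. arXiv:2009.12299.

\bibitem{CDG26}
C.~Comte, J.-P. Dorsman, and K.~Gardner.
Modelling skill-based queueing systems using pass-and-swap queues and Whittle networks.
arXiv:2612.25243, 2026.

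\bibitem{CM25}
C.~Comte and P.~Moyal.
Admission control of quasi-reversible queueing systems: Optimization and reinforcement learning.
arXiv:2505.16353, 2025.

\bibitem{DG24}
J.-P. Dorsman and K.~Gardner.
New directions in pass-and-swap queues.
\emph{Queueing Systems}, 107(3-4):205--256, 2024.

\bibitem{GR20}
K.~Gardner and R.~Righter.
Product forms for FCFS queueing models with arbitrary server-job compatibilities: an overview.
\emph{Queueing Systems}, 96(1):3--51, 2020.

\bibitem{G16}
K.~Gardner, S.~Zbarsky, S.~Doroudi, M.~Harchol-Balter, E.~Hyyti\"a, and A.~Scheller-Wolf.
Queueing with redundant requests: exact analysis.
\emph{Queueing Systems}, 83(3-4):227--259, 2016.

\bibitem{kelly}
F.P. Kelly.
\emph{Reversibility and Stochastic Networks}.
Cambridge University Press, 2011.

\bibitem{S09}
R.P. Stanley.
Promotion and evacuation.
\emph{Electronic Journal of Combinatorics}, 16(2):R9, 2009.

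\bibitem{VAW12}
J.~Visschers, I.~Adan, and G.~Weiss.
A product form solution to a system with multi-type jobs and multi-type servers.
\emph{Queueing Systems}, 70(3):269--298, 2012.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proofs of Theorems~\ref{thm:mech} and~\ref{thm:rates}}\label{app:main}

By Proposition~\ref{prop:pf}, the product form is equivalent to \eqref{eq:B} holding for all $d\neq\emptyset$.

\subsection{Proof of Theorem~\ref{thm:mech}}

\paragraph{Rewriting \eqref{eq:B}}

Fix $n\ge1$ and $d\in\I^n$. Let $t=(t_x)_{x\in\X_n}$ be indeterminates. For $c\in\C_{|d|}$, set $W_0(c)=0$ and define the monomials
\[
W_p(c)=\prod_{1\le q\le n,\ q\ne p}t_{|c_{1\ldots q}|},\qquad1\le p\le n .
\]
If $\mu$ is OI and we substitute $t_x=1/\mu(x)$, then $W_p(c)=\Phi(c)\mu(c_{1\ldots p})$ for $0\le p\le n$. Therefore $\Phi(c)\Delta\mu(c_{1\ldots p})=W_p(c)-W_{p-1}(c)$ and $\Phi(d)\mu(d)=W_n(d)$. After summation by parts in $p$, the left-hand side of \eqref{eq:B} minus its right-hand side is the value of the polynomial
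\begin{equation}\label{eq:poly}
P_d(t)=\sum_{p=1}^{n-1}\sum_{c\in\C_{|d|}}W_p(c)\bigl(K_p(c,d)-K_{p+1}(c,d)\bigr)
+\sum_{c\in\C_{|d|}}W_n(c)\bigl(K_n(c,d)-\one\{c=d\}\bigr).
\end{equation}

\paragraph{Identifying the coefficients}

Suppose that $W_p(c)$ and $W_{p'}(c')$ are the same monomial, with $p,p'\ge1$ and $c,c'\in\C_{|d|}$. The monomial $W_p(c)$ contains exactly one variable indexed by a macrostate with $q$ customers for each $q\in\{1,\ldots,n\}\setminus\{p\}$, and none for $q=p$. Hence $p=p'$ and $|c_{1\ldots q}|=|c'_{1\ldots q}|$ for all $q\ne p$.

If $p=n$, this equality also holds for $q=n$, so $c=c'$. If $p<n$, the two states agree outside positions $p$ and $p+1$, so $c'\in\{c,s_pc\}$. Conversely, $W_p(s_pc)=W_p(c)$. The coefficients of the distinct monomials in \eqref{eq:poly} are therefore
\[
K_n(c,d)-\one\{c=d\}\qquad\text{and}\qquad
\sum_{c'\in\{c,s_pc\}}\bigl(K_p(c',d)-K_{p+1}(c',d)\bigr),\quad p<n .
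\]
The first is the difference between the two sides of \eqref{eq:E1}, evaluated at $d$. The second is the same difference for \eqref{eq:E2}, or half of it if $c=s_pc$. Both equations are trivial at $d$ when $|c|\neq|d|$. So the exchange condition holds on $\I^n$ if and only if $P_d$ is the zero polynomial for each $d\in\I^n$.

\paragraph{Sufficient condition}

Under the exchange condition, every $P_d$ is zero, so \eqref{eq:B} holds for every OI rate function.

\paragraph{Necessary condition}

If the exchange condition fails on $\I^n$, some $P_d$ is not the zero polynomial. Its zero set has Lebesgue measure zero. The map $t\mapsto(1/t_x)_x$ is a diffeomorphism of $(0,\infty)^{\X_n}$, so it preserves null sets. This proves the second statement of the theorem.

The vectors in $(0,\infty)^{\X_n}$ that are strictly increasing for the componentwise order on $\X_n$ form a non-empty open set. Each of them extends to an OI rate function, by assigning its largest entry to all macrostates with more than $n$ customers. A non-empty open set is not null, so the product form fails for some OI rate function. \qed

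\subsection{Proof of Theorem~\ref{thm:rates}}

\paragraph{Rewriting \eqref{eq:B}}

As in \cite{AKS14,BKK95}, we single out the completions at the tail. In this paragraph, $\mu$ is any rate function and $K$ is any mechanism that satisfies \eqref{eq:E1}. For $n\ge2$ and $c,d\in\I^n$, let
\[
F(c,d)=\Phi(c^-)\sum_{p=1}^{n-1}\Delta\mu(c_{1\ldots p})K_p(c,d)\ge0,\qquad U(c)=\Phi(c_{1\ldots n-2})>0 .
\]
These quantities involve $\mu$ only on states of length less than $n$, and
\begin{equation}\label{eq:rows}
\sum_dF(c,d)=\Phi(c^-)\mu(c^-)=U(c).
\end{equation}
By \eqref{eq:E1}, the left-hand side of \eqref{eq:B} is $\sum_cF(c,d)/\mu(c)+\Phi(d)\Delta\mu(d)$. Since $\Phi(d)\mu(d^-)=U(d)/\mu(d)$, equation \eqref{eq:B} is equivalent to
\begin{equation}\label{eq:B2}
\sum_c\frac{F(c,d)}{\mu(c)}=\frac{U(d)}{\mu(d)} .
\end{equation}
The main step is to show that the column sums of $F$ equal its row sums. We first reverse the mechanism.

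\begin{lemma}\label{lem:path}
Suppose that $K$ satisfies the exchange condition, and let $d\in\I^n$. There are random states $X^1,\ldots,X^n$ such that $X^n=d$, $X^p\in\{X^{p+1},s_pX^{p+1}\}$ for $p<n$, and
\[
\mathbb P(X^p=c)=K_p(c,d),\qquad c\in\I^n,\ 1\le p\le n .
\]
\end{lemma}

\begin{proof}
Set $X^n=d$, which has the required distribution by \eqref{eq:E1}. Suppose that $X^{p+1},\ldots,X^n$ have been built. The sets $O=\{c,s_pc\}$ partition $\I^n$, and \eqref{eq:E2} gives
\[
\sum_{c\in O}K_p(c,d)=\sum_{c\in O}K_{p+1}(c,d)=\mathbb P(X^{p+1}\in O).
\]
Draw $X^p$ from the set $O$ that contains $X^{p+1}$, with probabilities proportional to $K_p(\cdot,d)$. By the last display, this is almost surely well defined and gives $\mathbb P(X^p=c)=K_p(c,d)$.
\end{proof}

\begin{lemma}\label{lem:cols}
Let $K$ be online and satisfy the exchange condition, and let $n\ge2$. If \eqref{eq:C} holds for all states of length less than $n$, then
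\begin{equation}\label{eq:cols}
\sum_cF(c,d)=U(d),\qquad d\in\I^n .
\end{equation}
\end{lemma}

\begin{proof}
Fix $d$ and take the random states of Lemma~\ref{lem:path}. Then
\[
\sum_cF(c,d)=\mathbb E\Bigl[\sum_{p=1}^{n-1}Y_p\Bigr],\qquad
Y_p=\Phi(X^p_{1\ldots n-1})\,\Delta\mu(X^p_{1\ldots p}).
\]
We show that $\sum_pY_p=U(d)$ for every realization of positive probability. Fix such a realization. For $p\le m$, the states $X^p$ and $X^m$ differ by exchanges $s_q$ with $p\le q<m$. It follows that
\begin{equation}\label{eq:prefix}
X^p_{1\ldots p-1}=d_{1\ldots p-1}\qquad\text{and}\qquad|X^p_{1\ldots m}|=|X^m_{1\ldots m}|,\qquad 1\le p\le m\le n .
\end{equation}
Let $\alpha_m=\mu(X^m_{1\ldots m})$ and $\beta_m=\mu(d_{1\ldots m})$, with $\beta_0=0$. By \eqref{eq:prefix}, $\Delta\mu(X^p_{1\ldots p})=\alpha_p-\beta_{p-1}$. We claim that
\begin{equation}\label{eq:Y}
Y_p=(\alpha_p-\beta_{p-1})\prod_{q=1}^{p-1}\frac1{\beta_q}\prod_{m=p}^{n-1}\frac1{\alpha_m},\qquad 1\le p\le n-1 .
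\end{equation}
If $\alpha_p=\beta_{p-1}$, both sides vanish. Suppose that $\alpha_p>\beta_{p-1}$, and let $p\le m\le n-1$. The realization has positive probability, so $K_p(X^p,d)>0$. Since $K$ is online, $K_p(X^p_{1\ldots m},\cdot)$ gives positive mass to a state that starts with $d_{1\ldots m-1}$. That state has macrostate $|X^p_{1\ldots m}|$, which determines its last entry. By \eqref{eq:prefix}, it is $X^m_{1\ldots m}$. Thus
\[
\Delta\mu(X^p_{1\ldots p})\,K_p(X^p_{1\ldots m},X^m_{1\ldots m})>0,
\]
and \eqref{eq:C} in length $m<n$ gives $\mu(X^p_{1\ldots m})=\alpha_m$. Together with $\mu(X^p_{1\ldots q})=\beta_q$ for $q<p$, this proves \eqref{eq:Y}.

Finally, let $z_0=0$ and $z_p=\prod_{q=1}^{p-1}\beta_q^{-1}\prod_{m=p+1}^{n-1}\alpha_m^{-1}$ for $1\le p\le n-1$. Equation \eqref{eq:Y} says that $Y_p=z_p-z_{p-1}$, where we use $\beta_0=0$ for $p=1$. Hence $\sum_{p=1}^{n-1}Y_p=z_{n-1}=\prod_{q=1}^{n-2}\beta_q^{-1}=U(d)$.
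\end{proof}

\begin{lemma}\label{lem:step}
Under the assumptions of Lemma~\ref{lem:cols}, equation \eqref{eq:B} holds for all $d\in\I^n$ if and only if \eqref{eq:C} holds for all states of length $n$.
\end{lemma}

\begin{proof}
Let $h=1/\mu$ on $\I^n$. By \eqref{eq:cols}, equation \eqref{eq:B2} reads $D(d)=0$, where
\[
D(d)=\sum_cF(c,d)\bigl(h(d)-h(c)\bigr).
\]
By \eqref{eq:rows} and \eqref{eq:cols}, we have $\sum_{c,d}F(c,d)h(c)^2=\sum_{c,d}F(c,d)h(d)^2$. This gives the usual Dirichlet-form identity
\[
\sum_dh(d)D(d)=\frac12\sum_{c,d}F(c,d)\bigl(h(d)-h(c)\bigr)^2 .
\]
If $D$ vanishes on $\I^n$, then $h(c)=h(d)$ whenever $F(c,d)>0$. The converse is clear from the definition of $D$. Now $F(c,d)>0$ if and only if $\Delta\mu(c_{1\ldots p})K_p(c,d)>0$ for some $p<n$. For $p=n$, condition \eqref{eq:C} always holds by \eqref{eq:E1}.
\end{proof}

\paragraph{Conclusion of the proof}

Both \eqref{eq:B} and \eqref{eq:C} hold trivially for states of length one. If $K$ conserves $\mu$, Lemma~\ref{lem:step} applies for each $n\ge2$ and gives \eqref{eq:B}. Conversely, suppose that \eqref{eq:B} holds in all states. If \eqref{eq:C} holds in all lengths less than $n$, then Lemma~\ref{lem:step} shows that it holds in length $n$. By induction, $K$ conserves $\mu$. \qed

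\section{Proofs of Theorem~\ref{thm:three} and Proposition~\ref{prop:asym}}\label{app:asym}

Every scanning rule satisfies \eqref{eq:E1}, so \eqref{eq:rows} and \eqref{eq:B2} apply even without symmetry.

\begin{proof}[Proof of Theorem~\ref{thm:three}]
For a symmetric rule, conservation and product form are equivalent by Example~\ref{ex:scan} and Theorem~\ref{thm:rates}. It remains to show that these two properties together imply symmetry.

Let $n\ge2$ and $d\in\I^n$. By conservation, $\mu(c)=\mu(d)$ whenever $F(c,d)>0$, so \eqref{eq:B2} gives $\sum_cF(c,d)=U(d)$. We now compute this sum in another way. For $u\in\I^{n-1}$, $j\in\I$, and $p<n$, definition \eqref{eq:scan} gives
\[
K_p((u,j),d)=\sum_{e\in\I^{n-1}}K_p(u,e)\,T_{n-1}((e,j),d).
\]
Using \eqref{eq:B} in length $n-1$, we obtain
\[
\sum_cF(c,d)=\sum_{e,j}\Bigl(\sum_u\Phi(u)R(u,e)\Bigr)T_{n-1}((e,j),d)=\sum_{e,j}\Phi(e^-)\,T_{n-1}((e,j),d).
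\]
Only $(e,j)\in\{d,s_{n-1}d\}$ contributes, and then $\Phi(e^-)=U(d)$. The sum is therefore $U(d)\bigl(1-\theta(d)+\theta(s_{n-1}d)\bigr)$. Comparing the two values gives $\theta(d)=\theta(s_{n-1}d)$, so the rule is symmetric.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:asym}]
Equation \eqref{eq:B} imposes nothing on states of length one. Let $x$ be a macrostate with $n\ge2$ customers, and suppose that $\mu$ has been chosen on all shorter states. By \eqref{eq:rows}, $M(c,d)=F(c,d)/U(c)$ is a stochastic matrix on $\C_x$, and it depends only on the values already chosen.

Since $0<\theta<1$, a scan that starts at the head can pass at step $q$ and swap at every other step. So $K_1(c,s_qc)>0$ for each $q<n$. As $\mu(c_1)>0$, we get $M(c,s_qc)>0$. Adjacent exchanges connect $\C_x$, so $M$ is irreducible and has a unique, positive, stationary distribution $\rho_x$.

Equation \eqref{eq:B2} on $\C_x$ says that $U/\mu$ is an invariant measure of $M$. It therefore holds if and only if $\mu(c)=\kappa_xU(c)/\rho_x(c)$ on $\C_x$ for some $\kappa_x>0$. The constraint $\Delta\mu\ge0$ on $\C_x$ becomes
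\[
\kappa_x\ge\max_{c\in\C_x}\frac{\mu(c^-)\rho_x(c)}{U(c)},
\]
which can always be met. The recursion can thus be continued through all lengths.
\end{proof}

\end{document}
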